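# The Exact Duration Exponent for Sequential Regression Estimation with Guaranteed Integrated Accuracy under Dependent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function on $[0,1]^d$ is to be estimated with mean integrated square error at most $\varepsilon^2$, uniformly over a known Hölder ball of order $\beta$. The regressors may depend on the whole past, but their conditional densities are bounded away from zero and lie in a known Hölder ball of order $s\ge0$. The noises have summable conditional covariances. We determine, up to logarithmic factors, how early observation can stop when the function is in fact smoother than $\beta$.

For smoothness $\gamma>\beta$, the minimax expected duration has exponent $\max(2+d/\gamma,\nu)$ in $1/\varepsilon$, where $\nu=\nu(\beta,s,d)$ is explicit and has three regimes. It equals the independent-data value $2+d/(2\beta)$ if and only if $s\ge\min\{d/2-\beta,\ 2\beta d/(4\beta+d)\}$. Below this threshold two new exponents appear, and the classical range of adaptation $\gamma\le2\beta$ shrinks. One sequential plan attains the exponent for all $\gamma$.

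**Keywords:** Dependent regressors; Guaranteed accuracy; Minimax duration; Non-parametric regression; Unknown smoothness.

**Subject Classifications:** 62G08; 62G10; 62C20; 62L12.

## 1. INTRODUCTION

We study estimation of a function $f$ on $I=[0,1]^d$ from successive observations $(x_i,Y_i)$ with

$$Y_i=f(x_i)+\delta_i,\qquad i\ge1. \tag{1.1}$$

The law of $x_i$ may depend on all earlier regressors and responses. It may also depend on $f$, as it does in an autoregression.

Politis and Vasiliev (2013) described such dependence through bounds on the conditional densities of the regressors and on their smoothness. They built sequential estimators of $f(x^0)$ whose accuracy is guaranteed over a Hölder class. Their stopping time uses only the regressors, so it does not react when $f$ turns out to be easy to estimate. At a single point this cannot be helped, because a narrow bump takes as long to exclude as to estimate (cf. Low (1997)).

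For the integrated error, early stopping is possible. In the classical models with independent errors, accuracy $\varepsilon$ over a class of smoothness $\beta$ requires of order $\varepsilon^{-2-d/\beta}$ observations in the worst case. An accurate estimator can, however, be certified from $\varepsilon^{-2-d/(2\beta)}$ observations; see Ingster and Suslina (2003) for the testing theory.

This gives adaptation up to smoothness $2\beta$. Efromovich (1995) found this range for sequential estimation with assigned risk, and Cai and Low (2006) and Robins and van der Vaart (2006) found it for confidence balls. For binary regression with an unknown i.i.d. design, Mukherjee and Sen (2018) obtained it assuming a smooth design density. Aronow and Lopatto (2026) showed that two-sided bounds on that density suffice. For dependent data, Delattre and Gaïffas (2011) gave adaptive pointwise estimators, whose error bounds involve the unknown smoothness.

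Our goal is to find the certification time for dependent regressors. Suppose their conditional densities are bounded away from zero and have Hölder smoothness $s\ge0$, and the noises have summable conditional covariances. Put

$$s_*=\min\Big\{\frac d2-\beta,\ \frac{2\beta d}{4\beta+d}\Big\}.$$

We prove that, up to logarithmic factors, the certification time is $\varepsilon^{-\nu}$, where

$$\nu=\begin{cases}2+\dfrac d{2\beta}, & s\ge s_*,\\[2mm] \dfrac{d(4\beta+d)}{\beta(d+2\beta+2s)}, & s<s_*,\ s<\beta,\\[2mm] \dfrac ds, & \beta\le s<s_*.\end{cases} \tag{1.2}$$

Design smoothness, which can be dispensed with for independent regressors, therefore matters under dependence. On the other hand, feedback does not change the exponent if $\beta\ge d/2$ or $s\ge d/4$. To our knowledge the threshold $s_*$ and the last two exponents are new.

Several earlier ideas enter the proofs.

- Recursively computed predictable weights are used in the online debiasing of Deshpande et al. (2018) and Khamaru et al. (2021).
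- Khamaru et al. (2021) and Lattimore (2023) hide a linear parameter by steering the design with a posterior mean.
- Priors with common signs in the regression function and the design, and the role of $\beta+s=d/2$, come from the i.i.d. theory of Robins et al. (2009).

The new ingredients are Lemma 7.4, a product bound on the bias for densities that keep changing with the data, and Lemma 7.6, which hides a non-parametric signal by smooth feedback.

Section 2 lists the assumptions. Section 3 defines the plan and Section 4 gives the lower bounds. Sections 5 and 6 contain examples and conclusions, and Section 7 contains the proofs.

## 2. PROBLEM SET-UP AND ASSUMPTIONS

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(I)$, and put $|w|_0=\sup_I|w|$. For $\alpha=k+\alpha'$ with integer $k\ge0$ and $\alpha'\in(0,1]$, let $|w|_\alpha$ be the largest of the sup-norms of the derivatives of order at most $k$ and the $\alpha'$-Hölder constants of the derivatives of order $k$.

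The numbers $\beta>0$, $s\ge0$, $L>1$ and a summable sequence $\varphi(k)\ge0$ with $\varphi(0)\ge1$ are known. The pairs $(x_i,Y_i)\in\mathbb R^d\times\mathbb R$ are adapted to a filtration $(\mathcal G_i)_{i\ge0}$.

**Assumption (f):** $|f|_\beta\le L$.

**Assumption (X):** The conditional law of $x_i$ given $\mathcal G_{i-1}$ has on $I$ a density $p_i$ with $p_i\ge1/L$ and $|p_i|_s\le L$.

**Assumption (Δ):** For all integers $0\le T<i\le j$,

$$|E(\delta_i\delta_j\mid\mathcal G_T,x_{T+1},\dots,x_j)|\le\varphi(j-i).$$

These are versions of the conditions of Politis and Vasiliev (2013), stated on a cube and with the past responses included in the conditioning. Stationarity and mixing of the regressors are not required. Assumption (Δ) holds, in particular, if $E(\delta_i\mid\mathcal G_{i-1},x_i)=0$ and $E(\delta_i^2\mid\mathcal G_{i-1},x_i)\le\varphi(0)$.

Let $\mathcal P$ be the class of all models (1.1) satisfying the three assumptions. A *plan* $(\tau,f^*)$ consists of a finite stopping time of the observations and an estimator based on the first $\tau$ of them. Independent randomization is allowed. A plan has *guaranteed accuracy* $\varepsilon$ if

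$$\sup_{\mathcal P}E\|f^*-f\|^2\le\varepsilon^2.$$

Positive constants $c,C$ depend only on $d,\beta,s,L,\varphi$, and on $\gamma$ where it appears. All statements are for $\varepsilon$ below a constant of the same kind.

## 3. ESTIMATION WITH GUARANTEED ACCURACY

The plan computes pilot estimators of increasing complexity and checks each one on new observations.

### 3.1. Sequential Estimation Procedure

Put $\bar s=\min(s,d/4)$, $\nu_0=2+d/(2\beta)$, and

$$\nu_1=\frac{d(4\beta+d)}{\beta(d+2\beta+2\bar s)}\quad\text{if }\bar s<\beta,\qquad \nu_1=\frac d{\bar s}\quad\text{if }\bar s\ge\beta.$$

Elementary comparisons show that $\nu=\max(\nu_0,\nu_1)<2+d/\beta$, and that $\nu_1>\nu_0$ exactly when $s<s_*$. Note that $s_*\le d/4$. Define

$$N(\varepsilon)=\varepsilon^{-\nu_0}+\varepsilon^{-\nu_1}\log(1/\varepsilon),$$

with the logarithm omitted when $\bar s\ge\beta$.

Let $q=\lceil2\beta\rceil+d$. Let $V_j$ consist of the functions that are polynomials of degree at most $q$ on each dyadic cube of side $2^{-j}$. Denote by $P_j$ the orthogonal projection on $V_j$ and by $K_j$ its kernel. All weight functions are zero outside $I$.

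A *block* is a set of consecutive observations, and every block below follows the one used before it. For a block $B$ and a function $h$, set

$$S_j(h;B)=\frac1{|B|}\sum_{i\in B}(Y_i-h(x_i))K_j(x_i,\cdot).$$

Let $J$ be the least integer with $2^{-J\beta}\le\varepsilon$. Put $n=\lceil\varepsilon^{-\nu}\rceil$, $\rho=1-L^{-2}$ and $\rho_1=(1+\rho)/2$. Let $\kappa$ be the least integer with $\rho_1^\kappa\le n^{-1/2}$. The constants $A_0,A_1,A_2\ge1$ below are fixed in the proofs.

*Pilot estimator of level $j$.* Let $\Pi_j$ be the $L_2$ projection on the convex set $\{h\in V_j:|h|_0\le A_0\}$. Take blocks $B_1,\dots,B_\kappa$ of sizes $\lceil2^{jd}\varepsilon^{-2}(\kappa-k+1)^{-2}\rceil$. Starting from $h^{(0)}=0$, put

$$h^{(k)}=\Pi_j\big(h^{(k-1)}+L^{-1}S_j(h^{(k-1)};B_k)\big),\qquad h_j=h^{(\kappa)}.$$

*Check statistic $U(h)$.* Take a block $B$ of size $n$ and put $v=S_J(h;B)$. If $\bar s\ge\beta$, take one more block $B'$ of size $n$ and put

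$$U(h)=\frac1n\sum_{i\in B'}(Y_i-h(x_i))\,v(x_i). \tag{3.1}$$

If $\bar s<\beta$, let $r$ be the largest power of $1/2$ with $r^d\le\varepsilon^{\nu_1}$. Here $\nu_1>d/\beta$, so $r\le2^{-J}$. Let $W\supset V_J$ be the space of piecewise polynomials of degree at most $q+d$ on the dyadic cubes of side $r$, with projection $P$ and kernel $K$. Take blocks $B_1,\dots,B_\kappa$ of sizes $n_k=\lceil n/k^2+A_1r^{-d}\rceil$, and put $v_0=v$,

$$v_k=v_{k-1}-\frac1{Ln_k}\sum_{i\in B_k}v_{k-1}(x_i)K(x_i,\cdot),\qquad U(h)=\sum_{k=1}^\kappa\frac1{Ln_k}\sum_{i\in B_k}(Y_i-h(x_i))\,v_{k-1}(x_i). \tag{3.2}$$

In both cases $U(h)$ uses a non-random number $n_U\le CN(\varepsilon)$ of observations. Let $j_0$ be the least $j\ge0$ with $2^{jd}\ge\varepsilon^2n_U$. Since $\nu<2+d/\beta$, we have $j_0\le J$.

**Definition 3.1.** At stage $j=j_0,j_0+1,\dots$, compute $h_j$. If $j=J$, stop. Otherwise compute $U(h_j)$ on new observations $2(j-j_0)+1$ times, and stop if the median is at most $A_2\varepsilon^2$. Let $\tau_\varepsilon$ be the total number of observations and $f^*_\varepsilon$ the last pilot estimator.

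The dimension needed to approximate $f$ is measured by

$$D_f(\varepsilon)=\min\{2^{jd}:\|f-P_jf\|\le\varepsilon\}.$$

**Theorem 3.1.** *Under Assumptions (f), (X) and (Δ), the plan $(\tau_\varepsilon,f^*_\varepsilon)$ satisfies:*

1. *for the error,* $\ E\|f_\varepsilon^*-f\|^2\le C\varepsilon^2$;
2. *for the maximal duration,* $\ \tau_\varepsilon\le C\varepsilon^{-2-d/\beta}$;
3. *for the expected duration,* $\ E\tau_\varepsilon\le C\big(\varepsilon^{-2}D_f(\varepsilon)+N(\varepsilon)\big)$.

The constant $C$ depends only on known quantities. Hence the plan with parameter $\varepsilon/\sqrt C$ has guaranteed accuracy $\varepsilon$.

### 3.2. Role of the Check Statistic

The function $v$ contains noise of norm about $(2^{Jd}/n)^{1/2}$, which is much larger than $\varepsilon$. Later regressors can react to this noise and bias the check. For the plain statistic (3.1), smoothness of the densities limits the bias to order $n^{-\bar s/d}\|f-h\|$. This produces the third exponent in (1.2).

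When the densities are rougher than $f$, recursion (3.2) corrects the weights until they reproduce $\langle v,w\rangle$ for $w\in W$, whatever the regressors have done. The remaining bias has order $r^{\beta+\bar s}\|v\|$. This produces the second exponent.

## 4. LOWER BOUNDS FOR THE DURATION OF OBSERVATIONS

### 4.1. Time Needed for Certification

Let $P_{f_0}$ be the model with regression function $f_0$, i.i.d. uniform regressors on $I$, and independent noises equal to $\pm1$ with probability $1/2$.

**Theorem 4.1.** *Let $(\tau,f^*)$ have guaranteed accuracy $\varepsilon$ over $\mathcal P$. Then, for every $f_0$ with $|f_0|_\beta\le L/2$:*

1. $E_{f_0}\tau\ge c\,\varepsilon^{-\nu_0}$;
2. *if $s<s_*$, then* $E_{f_0}\tau\ge c\,\varepsilon^{-\nu}\log^{-8\nu}(1/\varepsilon)$.

The first assertion is the classical testing bound. The second is due to dependence.

**Remark 4.1.** The duration in Theorem 4.1 is evaluated under independent uniform regressors. A plan that is valid under feedback thus pays the price even when no feedback is present.

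### 4.2. Minimax Duration and Range of Adaptation

For $\gamma>\beta$ define

$$\mathcal T(\varepsilon,\gamma)=\inf\ \sup E\tau.$$

The infimum is over plans with guaranteed accuracy $\varepsilon$ over $\mathcal P$. The supremum is over the models in $\mathcal P$ with $|f|_\gamma\le L$.

**Theorem 4.2.** *For all $d\ge1$, $s\ge0$ and $\gamma>\beta>0$,*

$$c\Big(\varepsilon^{-2-d/\gamma}+\varepsilon^{-\nu_0}+\frac{\varepsilon^{-\nu}}{\log^{8\nu}(1/\varepsilon)}\Big)\le\mathcal T(\varepsilon,\gamma)\le C\big(\varepsilon^{-2-d/\gamma}+N(\varepsilon)\big).$$

*The upper bound is attained by a plan that does not depend on $\gamma$. In particular,*

$$\lim_{\varepsilon\to0}\frac{\log\mathcal T(\varepsilon,\gamma)}{\log(1/\varepsilon)}=\max\Big(2+\frac d\gamma,\ \nu\Big).$$

The exponent $2+d/\gamma$ of known smoothness is therefore attainable if and only if

$$\gamma\le\gamma_*=\frac d{\nu-2}.$$

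We have $\gamma_*=2\beta$ for $s\ge s_*$, and $\beta<\gamma_*<2\beta$ for $s<s_*$. The two bounds agree up to constants if $\gamma<\gamma_*$, if $s>s_*$, or if $s\ge d/4$.

For example, take Lipschitz functions of four variables, for which the worst-case exponent is $6$. If the conditional densities are Lipschitz, then $\nu=4$ and $\gamma_*=2$. If they are only bounded above and below, then $\nu=16/3$ and $\gamma_*=6/5$.

**Remark 4.2.** The proofs also show that $n^{-1/\nu}$ is, up to logarithmic factors, the minimax $L_2$ separation rate for testing $f=0$ in $\mathcal P$ from $n$ observations. The test is given by Lemma 7.5 with $h=0$, and the indistinguishable mixtures are those of Sections 7.3 and 7.4.

## 5. EXAMPLES

Theorem 3.1 applies to the following models. The lower bounds concern the whole class $\mathcal P$ and are not claimed for these subclasses.

### 5.1. Regressors Driven by the Past

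Let $x_i=z_{i-1}+e_i$, where $z_{i-1}$ is $\mathcal G_{i-1}$-measurable and uniformly bounded. Suppose $e_i$ is independent of $\mathcal G_{i-1}$ and has a fixed positive continuous density that is locally Hölder of order $s$. Then Assumption (X) holds for some $L$. With martingale difference noises, $z_{i-1}$ may be any bounded function of the earlier responses.

If the noises are independent of the regressor process, they may be correlated. For instance, let $\delta_i=\lambda\delta_{i-1}+\eta_i$ with $|\lambda|<1$, $\delta_0=0$ and bounded centered i.i.d. $\eta_i$. Then Assumption (Δ) holds with $\varphi(k)$ proportional to $|\lambda|^k$.

### 5.2. Non-linear Autoregression of Order $d$

Let $Z_t=f(Z_{t-1},\dots,Z_{t-d})+\eta_t$, where $f$ has bounded Hölder norm of order $\beta$ on $\mathbb R^d$. Let the $\eta_t$ be centered and i.i.d., with finite variance and a smooth positive density.

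For $t=(d+1)i$, put $Y_i=Z_t$, $x_i=(Z_{t-1},\dots,Z_{t-d})$ and $\mathcal G_i=\sigma(Z_u,u\le t)$. The density $p_i$ is a product of $d$ transition densities, so Assumption (X) holds with $s=\beta$. For $d=1$ it holds with every $s$. Hence the range $\gamma\le2\beta$ is attained without logarithmic loss if $\beta\ge d/4$ or $d=1$.

## 6. CONCLUSION

Under Assumptions (f), (X) and (Δ), the minimax duration for guaranteed integrated accuracy is, up to logarithmic factors, the sum of an estimation time and a certification time. Dependence changes only the exponent of the second, through the smoothness of the conditional densities.

Two questions are left open. The exact logarithmic factor for $s\le s_*$ is not determined. Also, the lower bound uses two-point noises whose variance depends on $f$, so it does not cover noises with a known constant variance.

## 7. APPENDIX

### 7.1. Auxiliary Lemmas

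In Sections 7.1 and 7.2 we write $s$ for $\bar s$, so that $s<d/2$. Put $E_T=E(\cdot\mid\mathcal G_T)$. Write $[X]=(E_TX^2)^{1/2}$ for a random variable and $[X]=(E_T\|X\|^2)^{1/2}$ for a random function.

All blocks have non-random positions. The average $\bar p$ of the $p_i$ over a block is random, and satisfies $1/L\le\bar p\le L$ and $|\bar p|_s\le C$.

We use the standard properties of piecewise polynomial projections. The kernel $K_j(x,y)$ is bounded by $C2^{jd}$ and vanishes unless $x,y$ lie in one cube. Also,

$$|P_jw|_0\le C|w|_0,\qquad |w-P_jw|_0\le C2^{-j\alpha}|w|_\alpha\quad(0\le\alpha\le q).$$

The same holds for $P$, with $r$ in place of $2^{-j}$. Fix $A_0$ so that $|P_jf|_0\le A_0$ for all $j$ and all admissible $f$.

**Lemma 7.1.** *Let the block $B$ start after time $T$. Let $g,w$ be bounded $\mathcal G_T$-measurable functions with $|g|_0\le C$, and put*

$$M(w)=\frac1{|B|}\sum_{i\in B}(g(x_i)+\delta_i)w(x_i)-\int_Igw\bar p.$$

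*Then $[M(w)]\le C\|w\|\,|B|^{-1/2}$.*

*Proof.* The terms $g(x_i)w(x_i)-\int gwp_i$ are martingale differences with conditional variances at most $C\|w\|^2$. By Assumption (Δ),

$$E_T\Big(\sum_iw(x_i)\delta_i\Big)^2\le\sum_{i,j}\varphi(|i-j|)E_T|w(x_i)w(x_j)|\le C|B|\,\|w\|^2.\qquad\square$$

Let $h$ be $\mathcal G_T$-measurable with $|h|_0\le A_0$, and put $g=f-h$. Applying the lemma to an orthonormal basis of $V_j$ gives

$$S_j(h;B)=P_j(g\bar p)+m,\qquad\langle m,w\rangle=M(P_jw),\qquad[m]^2\le C2^{jd}/|B|. \tag{7.1}$$

**Lemma 7.2.** *Let $Z$ be a random finite signed measure on $I$, let $\mu$ be a finite measure, and let $N\ge1$. Suppose that $EZ(w)^2\le\int w^2d\mu$ for all bounded $w$, and that $E\|Z\|_{TV}^2\le N\mu(I)$. Then*

$$E\sup_{|b|_s\le1}Z(b)^2\le CN^{1-2s/d}\mu(I).$$

*The same holds on any cube whose side lies between $1/2$ and $1$.*

*Proof.* Choose $j$ with $2^{jd}\le N<2^{(j+1)d}$, put $P_{-1}=0$, and write

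$$b=\sum_{l=0}^j(P_l-P_{l-1})b+(b-P_jb).$$

The $l$-th term lies in $V_l$ and has norm at most $C2^{-ls}$. For an orthonormal basis $(e)$ of $V_l$,

$$E\sum_eZ(e)^2\le\int K_l(x,x)\,d\mu\le C2^{ld}\mu(I).$$

The last term has sup-norm at most $C2^{-js}$. By the Cauchy–Schwarz and Minkowski inequalities, the root mean square of the supremum is at most

$$C\mu(I)^{1/2}\Big(\sum_{l\le j}2^{l(d/2-s)}+2^{-js}N^{1/2}\Big).$$

This gives the claim because $s<d/2$. Other cubes are handled by rescaling. $\square$

**Lemma 7.3.** *If stage $j$ starts after time $T$, then $[h_j-f]\le C(\varepsilon+\|f-P_jf\|)$.*

*Proof.* For $h\in V_j$, formula (7.1) gives

$$h+L^{-1}S_j(h;B)-P_jf=P_j\big((1-\bar p/L)(h-P_jf)\big)+L^{-1}P_j\big(\bar p(f-P_jf)\big)+L^{-1}m.$$

Here $0\le1-\bar p/L\le\rho$. The map $\Pi_j$ is non-expansive and fixes $P_jf$. Hence

$$[h^{(k)}-P_jf]\le\rho\,[h^{(k-1)}-P_jf]+\|f-P_jf\|+C\varepsilon(\kappa-k+1).$$

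Iterate this inequality and use $\rho^\kappa\le\varepsilon$. $\square$

**Lemma 7.4.** *Let the blocks in (3.2) start after time $T$. Let $h,v\in V_J$ be $\mathcal G_T$-measurable, with $|h|_0\le A_0$, and put $g=f-h$. Then*

$$[U(h)-\langle v,g\rangle]\le C\|v\|\big(n^{-1/2}+r^{\beta+s}\big).$$

*Proof. Step 1: the weights decay.* Let $\bar p_k$ be the average density on $B_k$. For $w\in W$ put $R_kw=P((1-\bar p_k/L)w)$, so that $\|R_k\|\le\rho$. Then $v_k=R_kv_{k-1}-\xi_k$, where $\xi_k\in W$ is defined by

$$\langle\xi_k,w\rangle=\frac1{Ln_k}\sum_{i\in B_k}\Big(v_{k-1}(x_i)w(x_i)-\int v_{k-1}wp_i\Big),\qquad w\in W.$$

This is a sum of martingale differences. For non-random $w$ we therefore have

$$E_T\langle\xi_k,w\rangle^2\le\frac C{n_k}E_T\int v_{k-1}^2w^2. \tag{7.2}$$

Summing over an orthonormal basis gives $[\xi_k]^2\le CA_1^{-1}[v_{k-1}]^2$. Fix $A_1$ so large that $[\xi_k]\le\frac{1-\rho}2[v_{k-1}]$. Then

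$$[v_k]\le\rho_1^k\|v\|. \tag{7.3}$$

*Step 2: decomposition of the error.* Put $f_\perp=f-Pf=g-Pg$, so that $|f_\perp|_0\le Cr^\beta$. Substitute $Y_i-h(x_i)=Pg(x_i)+f_\perp(x_i)+\delta_i$ in (3.2). The terms containing $Pg$ sum to $\langle v-v_\kappa,g\rangle$. Thus

$$U(h)-\langle v,g\rangle=-\langle v_\kappa,g\rangle+\frac1L\sum_kM_k(v_{k-1})+\frac1L\sum_k\langle\bar p_kv_{k-1},f_\perp\rangle,$$

where $M_k$ is the functional of Lemma 7.1 for $B_k$ and $f_\perp$.

By (7.3) and $n_k\ge n/k^2$, the first two terms contribute at most $C\|v\|n^{-1/2}$. In the third we substitute

$$v_{k-1}=R_{k-1}\cdots R_1v-\sum_{l=1}^{k-1}R_{k-1}\cdots R_{l+1}\,\xi_l. \tag{7.4}$$

We shall use the following consequence of the Leibniz rule. Consider $k$ scalar or matrix functions, each pointwise bounded in norm by $\rho$ and each with $|\cdot|_s\le C$. Their product has $|\cdot|_s\le C(k+1)^C\rho^k$.

*Step 3: the first part of (7.4).* Put $a_k=\prod_{l\le k}(1-\bar p_l/L)$. On each cube of side $r$, the product of $v$ with a Taylor polynomial of degree at most $d$ belongs to $W$. Consequently, for any function $a$,

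$$\|av-P(av)\|\le Cr^s|a|_s\|v\|.$$

The numbers $d_k=\|R_k\cdots R_1v-a_kv\|$ satisfy $d_0=0$ and

$$d_k\le\rho d_{k-1}+\|a_kv-P(a_kv)\|.$$

Hence $d_k\le C(k+1)^C\rho^kr^s\|v\|$. Since $f_\perp$ is orthogonal to $W$,

$$|\langle\bar p_kR_{k-1}\cdots R_1v,f_\perp\rangle|\le\|f_\perp\|\big(Ld_{k-1}+\|\bar p_ka_{k-1}v-P(\bar p_ka_{k-1}v)\|\big)\le Ck^C\rho^kr^{\beta+s}\|v\|.$$

*Step 4: the second part of (7.4).* The densities $\bar p_{l+1},\dots,\bar p_k$ may depend on $\xi_l$, so we bound this part uniformly over them.

Write the cubes of side $r$ as $z+rI$. Let $e(u)$ be the vector of orthonormal polynomials of degree at most $q+d$ on $I$. Let $\xi_{l,z}$ be the coefficient vector of $\xi_l$ in the basis $r^{-d/2}e((\cdot-z)/r)$. On the cube $z+rI$, the operator $R_k$ is the matrix

$$\Gamma_k(z)=\int_I\big(1-\bar p_k(z+ru)/L\big)e(u)e(u)^\top du.$$

This formula makes sense for all $z\in[0,1-r]^d$. On that cube, $\Gamma_k$ is bounded in norm by $\rho$ and $|\Gamma_k|_s\le C$. We obtain

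$$\langle\bar p_kR_{k-1}\cdots R_{l+1}\xi_l,f_\perp\rangle=r^{d/2}\int_I\sum_zb_u(z)^\top\xi_{l,z}\,f_\perp(z+ru)\,du, \tag{7.5}$$

where

$$b_u(z)^\top=\bar p_k(z+ru)\,e(u)^\top\Gamma_{k-1}(z)\cdots\Gamma_{l+1}(z),\qquad|b_u|_s\le C(k-l)^C\rho^{k-l}.$$

Fix $u$ and one coordinate of the vectors. Let $Z$ put on each corner $z$ a mass equal to that coordinate of $\xi_{l,z}f_\perp(z+ru)$. By (7.2) and $n_l\ge r^{-d}$, the first hypothesis of Lemma 7.2 holds conditionally on $\mathcal G_T$ with

$$\mu\{z\}=Cr^{2\beta}E_T\int_{z+rI}v_{l-1}^2.$$

The second holds with $N=r^{-d}$, by the Cauchy–Schwarz inequality. By Lemma 7.2, Minkowski's inequality in $u$, and (7.3), the root mean square of (7.5) is at most

$$C(k-l)^C\rho^{k-l}\rho_1^l\,r^{\beta+s}\|v\|.$$

The bounds of Steps 3 and 4 are summable over $k$ and $l<k$. $\square$

**Lemma 7.5.** *Let $U(h)$ be computed from observations after time $T$. Let $h\in V_J$ be $\mathcal G_T$-measurable with $|h|_0\le A_0$, and put $g=f-h$. There is a random variable $\Theta\ge0$ such that*

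$$\frac{\|g\|^2}{2L^2}-\Theta\le U(h)\le L^2\|g\|^2+\Theta,\qquad[\Theta]\le C\varepsilon(\varepsilon+\|g\|).$$

*Proof.* Put $D=2^{Jd}\le C\varepsilon^{-d/\beta}$. By (7.1), $v=P_J(g\bar p)+m$. We have

$$[v]\le C\big(\|g\|+\sqrt{D/n}\big),\quad\|g-P_Jg\|\le C\varepsilon,\quad n^{-1/2}\le\varepsilon,\quad\sqrt D/n\le C\varepsilon^2. \tag{7.6}$$

*Case $s<\beta$.* Here $r^{\beta+s}\le\varepsilon$, and the definition of $\nu_1$ gives

$$\sqrt{D/n}\;r^{\beta+s}\le C\varepsilon^{-d/(2\beta)+\nu_1(1/2+(\beta+s)/d)}=C\varepsilon^2.$$

Apply Lemma 7.4 at the end of the block $B$. With (7.6), it gives $[U(h)-\langle v,g\rangle]\le C\varepsilon(\varepsilon+\|g\|)$. Moreover,

$$\langle v,g\rangle=\int g^2\bar p-\langle g\bar p,g-P_Jg\rangle+M(P_Jg).$$

The first term lies between $\|g\|^2/L$ and $L\|g\|^2$. The other two have root mean square at most $C\varepsilon\|g\|$.

*Case $s\ge\beta$.* Let $\bar p'$ and $M'$ correspond to $B'$. Then

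$$U(h)=\langle P_J(g\bar p),P_J(g\bar p')\rangle+\int gm\bar p'+M'(v). \tag{7.7}$$

By Lemma 7.1 and (7.6), $[M'(v)]\le C\varepsilon(\varepsilon+\|g\|)$.

Approximating $\bar p$ by a constant on each cube gives

$$\|g\bar p-P_J(g\bar p)\|\le C\varepsilon+C2^{-J\min(s,1)}\|g\|,$$

and likewise for $\bar p'$. The first term of (7.7) differs from $\int g^2\bar p\bar p'$ by at most the product of these two norms. Since $s>0$, for small $\varepsilon$ it lies between $\|g\|^2/(2L^2)-C\varepsilon^2$ and $L^2\|g\|^2$.

For the middle term, take $Z(dx)=g(x)m(x)\,dx$. Then $Z(w)=M(P_J(gw))$, so $E_TZ(w)^2\le Cn^{-1}\int w^2g^2$. The function $G(x)=\int|K_J(x,y)g(y)|\,dy$ satisfies $\|G\|\le C\|g\|$, and

$$\|Z\|_{TV}\le\frac1n\sum_{i\in B}|Y_i-h(x_i)|\,G(x_i)+L\|g\|^2.$$

Hence $E_T\|Z\|_{TV}^2\le C\|g\|^2$. Lemma 7.2, with $N=n$ and $d\mu=Cn^{-1}g^2dx$, yields

$$\Big[\int gm\bar p'\Big]\le Cn^{-s/d}\|g\|\le C\varepsilon\|g\|,$$

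because $n\ge\varepsilon^{-d/s}$. $\square$

### 7.2. Proof of Theorem 3.1

Stage $j=j_0+k$ uses at most

$$2\cdot2^{jd}\varepsilon^{-2}+\kappa+(2k+1)n_U\le C2^{jd}\varepsilon^{-2}$$

observations. Summing up to $j=J$ proves assertion 2.

Suppose that $2^{jd}\ge D_f(\varepsilon)$ and $j<J$. By Lemmas 7.3 and 7.5, given the past at the start of the stage, the positive part of each check statistic has mean at most $C\varepsilon^2$. This constant does not depend on $A_2$. Apply Markov's inequality to each statistic, and then to the number of statistics exceeding $A_2\varepsilon^2$. The conditional probability of not stopping is at most $2C/A_2$.

Fix $A_2$ so that this probability is at most $2^{-d-1}$. The bound on the stage length grows by the factor $2^d$ per stage, so

$$E\tau_\varepsilon\le C\varepsilon^{-2}\max\big(2^{j_0d},D_f(\varepsilon)\big).$$

Since $2^{j_0d}\le2^d\varepsilon^2n_U$, assertion 3 follows.

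For assertion 1, consider a stage $j=j_0+k<J$. Condition on the past at the moment when $h_j$ has been computed, and put $g=f-h_j$.

If $\|g\|^2\ge4L^2A_2\varepsilon^2$, then $U(h_j)\le A_2\varepsilon^2$ forces $\Theta\ge\|g\|^2/(4L^2)$. Given all earlier observations, this has probability at most $\pi=C_1\varepsilon^2/\|g\|^2$ for a constant $C_1$. Stopping requires $k+1$ such events among $2k+1$, so it has probability at most $(4\pi)^{k+1}$.

Put $C_2=\max(4L^2A_2,8C_1)$. If $\|g\|^2>C_2\varepsilon^2$, then

$$\|g\|^2(4\pi)^{k+1}\le4C_1\varepsilon^22^{-k}.$$

The stages $j<J$ therefore contribute at most $(C_2+8C_1)\varepsilon^2$ to the risk. Stage $J$ contributes at most $C\varepsilon^2$ by Lemma 7.3. $\square$

### 7.3. Hiding a Signal by Feedback

Under $P_0$, the regressors are i.i.d. uniform and the responses are independent fair signs.

**Lemma 7.6.** *Let $0\le s\le\beta$ and $\beta+s\le d/2$, and put*

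$$\lambda=\frac{d(4\beta+d)}{\beta(d+2\beta+2s)}.$$

*For large $n$ there is a finite family of models in $\mathcal P$, with $x_i\in I$ and $Y_i=\pm1$, such that, uniformly over the family,*

$$|f|_\beta=o(1),\qquad\sup_i|p_i-1|_s=o(1),\qquad\|f\|\ge c\,n^{-1/\lambda}\log^{-8}n.$$

*Moreover, the law of the first $n$ observations under the uniform mixture of these models is within $o(1)$ of their law under $P_0$ in total variation.*

*Proof. Step 1: the functions.* The function $f$ consists of large bumps, which carry its norm, and small bumps, which the design uses to cancel its effect. Put $\ell=\lceil\log n\rceil$ and

$$R=n^{-1/(\beta\lambda)},\quad r=(n\ell^2)^{-1/d},\quad a=R^\beta\ell^{-8},\quad b=r^\beta\ell^{-9},\quad\eta=r^s\ell^{-3},\quad m=nR^d.$$

Since $d/\beta\le\lambda\le2+d/\beta$, we have $m\ge1$, $r\le R$ and $a\sqrt m\le1$. Also $b\le a/\ell$ and $b\le\eta\ell^{-6}$. Finally, $R^{2\beta}\sqrt m=n^{-(\beta+s)/d}$ and $\beta+s\le d/2$, so

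$$\ell a^2\sqrt m\le b\eta\,\ell^{-2}. \tag{7.8}$$

Fix smooth functions as follows.

- $\Psi\not\equiv0$ has values in $[0,1]$ and support in $(0,1)^d$.
- $\psi\ge0$ has compact support, and $\sum_{j\in\mathbb Z^d}\psi^2(x-j)=1$.
- $\chi$ has values in $[0,1]$, has compact support, and equals one on the support of $\psi$.
- $\zeta$ equals one on $[0,1/2]^d$, while $\chi_*$ satisfies $\int_I\chi_*=1$ and $\zeta\chi_*=0$.

Pack $[0,1/2]^d$ with of order $R^{-d}$ disjoint cubes $Q$ of side $R$, and let $\Psi_Q$ be $\Psi$ rescaled to $Q$. Put $\psi_j(x)=\psi(x/r-j)$ and $\chi_j(x)=\chi(x/r-j)$ for those $j$ for which the support of $\psi_j$ meets $I$. For signs $\theta=(\theta_Q)$ and $\omega=(\omega_j)$, define

$$F=a\sum_Q\theta_Q\Psi_Q+b\sum_j\omega_j\psi_j,\qquad f=\zeta F.$$

The supports have bounded overlap. Hence $|f|_\beta=o(1)$ and $\|f\|\ge ca-Cb\ge ca/2$. Given $x_i$ and the past, let $Y_i=\pm1$ have mean $f(x_i)$. Assumption (Δ) then holds for the filtration generated by the observations.

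*Step 2: the design.* Call a history of length $i\le n$ *regular* if each of its initial segments satisfies three conditions.

- The support of every $\chi_j$ contains at most $\ell$ regressors.
- Every $Q$ contains at most $m\ell$ regressors.
- $|\sum_lY_l\Psi_Q(x_l)|\le4\ell\sqrt m$ for every $Q$.

Under $P_0$, binomial tail bounds and Bernstein's inequality show that the history of length $n$ is irregular with probability at most

$$Cr^{-d}(C\ell^{-2})^\ell+n(e/\ell)^\ell+2n^2e^{-5\ell}=o(1).$$

We define the densities recursively. After an irregular history, and after time $n$, the density is one. After a regular history of length $i<n$, consider the likelihood

$$\Lambda_i(\theta,\omega)=\prod_{l\le i}p_l(x_l\mid\omega)\,(1+Y_lf(x_l)).$$

Let $\mathbb E$ and $\operatorname{Cov}$ refer to the posterior law of the signs, which is proportional to $\Lambda_i$. Put

$$\mu_j=\mathbb E\omega_j,\qquad c_j(x)=\operatorname{Cov}(F(x),\omega_j),\qquad H_j=\sum_{l\le i}t_{j,l}(x_l),$$

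where the functions $t_{j,l}$ were defined at earlier steps. Now set

$$u_{i+1}=\frac{\mathbb EF-\sum_j\chi_jH_jc_j}{\sum_j\psi_jc_j},\qquad t_{j,i+1}=-\chi_jH_j-\psi_ju_{i+1},$$

$$p_{i+1}(x\mid\omega)=1+\sum_j(\omega_j-\mu_j)\Big(t_{j,i+1}(x)-\chi_*(x)\int_It_{j,i+1}\Big).$$

This function integrates to one for every $\omega$. The choice of $u_{i+1}$ gives $\mathbb EF+\sum_jt_{j,i+1}c_j=0$. Together with $\zeta\chi_*=0$, this implies

$$\mathbb E\big\{p_{i+1}(x\mid\omega)(1+yf(x))\big\}=1,\qquad x\in I,\quad y=\pm1. \tag{7.9}$$

*Step 3: the design is well defined and admissible.* Let

$$\|w\|_*=\max_{|\alpha|\le\lceil s\rceil}r^{|\alpha|}|\partial^\alpha w|_0.$$

For functions, $O(\cdot)$ refers to this norm. We prove by induction that, along regular histories,

$$\|u_l\|_*\le\eta/\ell. \tag{7.10}$$

The constants below do not depend on the step or on $n$. Initially $u_1=0$. Assume (7.10) for $l\le i$.

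At time $l$, the number $H_j$ is replaced by

$$(1-\chi_j(x_l))H_j-\psi_j(x_l)u_l(x_l).$$

It changes at most $\ell$ times, and each time its modulus grows by at most $\eta/\ell$. Thus $|H_j|\le\eta$ throughout. It follows that $t_{j,l}=O(\eta)$, $\int_It_{j,l}=O(\eta r^d)$ and $p_l=1+O(\eta)$.

Let $\partial_j$ denote half the difference of the values at $\omega_j=1$ and $\omega_j=-1$, and define $\partial_Q$ in the same way. Given all other signs, the posterior means of $\omega_j$ and $\theta_Q$ are $\tanh(\partial_j\log\Lambda_i)$ and $\tanh(\partial_Q\log\Lambda_i)$. We bound these quantities uniformly in the other signs.

Every factor of $\Lambda_i$ is affine in $\omega_j$. Hence

$$\partial_j\log p_l(x_l\mid\omega)=\big(t_{j,l}(x_l)+O(\eta r^d)\big)(1+O(\eta)),\qquad\partial_j\log(1+Y_lf(x_l))=O(b).$$

Both $t_{j,l}(x_l)$ and the last derivative vanish for all but at most $\ell$ values of $l$. Therefore

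$$\partial_j\log\Lambda_i=H_j+O(\ell\eta^2+nr^d\eta+\ell b)=H_j+O(\eta\ell^{-2}).$$

Conditioning on the other signs gives

$$\mu_j=H_j+O(\eta\ell^{-2}),\qquad\operatorname{Cov}(\omega_j,\omega_k)=\mathbf 1\{j=k\}+O(\eta). \tag{7.11}$$

The densities do not depend on $\theta$. By regularity and $(b+a^2)\sqrt m\le2$,

$$\partial_Q\log\Lambda_i=a\sum_{l\le i}Y_l\Psi_Q(x_l)+O\big(m\ell(ab+a^3)\big)=O(\ell a\sqrt m).$$

Conditioning on the other signs and using (7.8), we get

$$a|\mathbb E\theta_Q|+a|\operatorname{Cov}(\theta_Q,\omega_j)|\le Cb\eta\ell^{-2}. \tag{7.12}$$

From (7.11), (7.12), bounded overlap and $r\le R$,

$$c_j=b\big(\psi_j+O(\eta)\big),\qquad\mathbb EF=b\Big(\sum_j\psi_jH_j+O(\eta\ell^{-2})\Big).$$

The denominator of $u_{i+1}$ is thus $b(1+O(\eta))$. In the numerator the leading terms cancel, because $\chi_j\psi_j=\psi_j$, and what remains is $b\,O(\eta\ell^{-2})$. Hence $\|u_{i+1}\|_*\le C\eta\ell^{-2}\le\eta/\ell$ for large $n$. This proves (7.10).

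Consequently $|p_i-1|_s\le C\eta r^{-s}=C\ell^{-3}$ for all signs and all histories, and Assumption (X) holds.

*Step 4: the mixture.* The density of the mixture with respect to $P_0$ is the average of $\Lambda_n$ over the signs. It equals the product of the successive posterior expectations in (7.9), evaluated at the observations. It is therefore exactly one on regular histories, and these have $P_0$-probability $1-o(1)$. $\square$

### 7.4. Proof of Theorem 4.1

We construct alternatives to $P_0$ with $|f|_\beta\le L/2$. Adding $f_0(x_i)$ to all responses turns them into alternatives to $P_{f_0}$ within $\mathcal P$, so it is enough to treat $f_0=0$.

Suppose that a mixture of models with $\|f\|\ge8\varepsilon$ is within $1/8$ of $P_0$ in total variation on the first $n$ observations. The event

$$\{\tau\le n,\ \|f^*\|\le4\varepsilon\}$$

depends only on these observations and on the randomization of the plan. By Markov's inequality, it has probability at most $1/16$ under each alternative. It therefore has $P_0$-probability at most $3/16$. Also $P_0(\|f^*\|>4\varepsilon)\le1/16$. Hence $P_0(\tau\le n)\le1/4$ and $E_0\tau\ge3n/4$.

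For assertion 1, use i.i.d. uniform regressors and $\pm1$ responses with mean

$$f_\theta=a\sum_Q\theta_Q\Psi_Q,\qquad a=C\varepsilon,\qquad R=(a/c)^{1/\beta}. \tag{7.13}$$

Choose the constants so that $\|f_\theta\|\ge8\varepsilon$ and $|f_\theta|_\beta\le L/2$. Under $P_0$, the second moment of the mixture density is

$$E_{\theta,\theta'}\big(1+\langle f_\theta,f_{\theta'}\rangle\big)^n\le E_{\theta,\theta'}e^{n\langle f_\theta,f_{\theta'}\rangle}\le\exp(Cn^2a^4R^d).$$

For $n=\lfloor c\varepsilon^{-\nu_0}\rfloor$ with small $c$, the total variation distance is at most $1/8$.

For assertion 2, let $s<s_*$. If $s\le\beta$, Lemma 7.6 applies with $\lambda=\nu$. If $s>\beta$, then $s<d/4$, and we apply the lemma with $\beta$ replaced by $s$. This gives $\lambda=d/s=\nu$, and the functions still satisfy $|f|_\beta=o(1)$. In both cases the choice

$$n=\lfloor c\,\varepsilon^{-\nu}\log^{-8\nu}(1/\varepsilon)\rfloor$$

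with small $c$ ensures $\|f\|\ge8\varepsilon$. $\square$

### 7.5. Proof of Theorem 4.2

If $|f|_\gamma\le L$, then $D_f(\varepsilon)\le C\varepsilon^{-d/\min(\gamma,2\beta)}$. The upper bound follows from Theorem 3.1, applied with parameter $\varepsilon/\sqrt C$. The second and third terms of the lower bound follow from Theorem 4.1 with $f_0=0$.

For the first term, use the models (7.13) with $R=(a/c)^{1/\gamma}$, so that $|f_\theta|_\gamma\le L$ and $|f_\theta|_\beta\le L$. Suppose that $E_\theta\tau\le n$ for all $\theta$. By Wald's identity, the Kullback–Leibler divergence between the stopped experiments for two sign vectors differing in one place is at most $Cna^2R^d$.

If this bound is at most $1/2$, Pinsker's inequality and Assouad's lemma (Tsybakov (2009), Theorem 2.12) give

$$\max_\theta E_\theta\|f^*-f_\theta\|^2\ge ca^2.$$

The right side exceeds $\varepsilon^2$ when $a/\varepsilon$ is a large enough constant. Hence $n\ge ca^{-2}R^{-d}\ge c\,\varepsilon^{-2-d/\gamma}$. $\square$
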